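# A SHARP SAMPLE SIZE FOR CHANCE-CONSTRAINED CASH FLOW PROBLEMS WITH I.I.D. LIABILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cash flow constraint requires reserves to cover cumulative liabilities in all of $T$ periods with probability at least $1-\alpha$. General bounds on the number of scenarios needed to approximate such a constraint grow linearly in $T$. We prove that if the liabilities are independent and identically distributed, with any distribution, then $O(\log T\log\log T)$ scenarios suffice for fixed $\alpha\le 1/2$, fixed confidence, and fixed relative accuracy $\theta$ in the risk. The guarantee holds at all feasible points simultaneously. Our bound is explicit in $T$, $\alpha$, and $\theta$. Normal liabilities attain it up to an absolute constant when $\theta$ is small and $T$ exceeds a constant multiple of $\log(e/\alpha)$. If moreover $T\ge\theta^{-2}\log(e/\alpha)$, then no set of equally weighted scenarios, however constructed, improves on random sampling by more than a constant factor.

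**Key words.** chance constraints, sample average approximation, cardinality constraints, cash flow, random walks, bracketing

**AMS subject classifications.** 90C15, 60G50, 62G30

## 1. Introduction.

This paper concerns the number of scenarios that must be drawn before a sampled multiperiod chance constraint can be trusted. The question comes from the main test problem of Curtis, Wächter, and Zavala [4], a nonconvex variant of the cash flow problem in [5]. Ten years are divided into $T=20$ periods, and a normally distributed liability $X_t$ falls due in each. The cash $z_t(x)$ left uninvested by a decision $x$ must cover the cumulative liability $S_t:=X_1+\dots+X_t$. In general form, the problem is

$$\text{(CCP)}\qquad \min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad \mathbb P[S_t\le z_t(x)\text{ for all }t\le T]\ge1-\alpha .$$

Given scenarios $S^1,\dots,S^N\in\mathbb R^T$, it is replaced by the cardinality-constrained problem

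$$\text{(P)}\qquad \min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad |\{i: S^i\le z(x)\}|\ge\lceil(1-\alpha)N\rceil .$$

The choice of $N$ is left open in [4]. Suppose that the same ten years were divided into weeks or days. *How must $N$ grow with $T$?* The algorithm of [4] is a local method for a nonconvex problem, so a useful answer must apply to every feasible point of (P).

Available theory suggests linear growth. Let $\theta$ be the relative error tolerated in the risk, and put $a:=\log(e/\alpha)$. Orthants in $\mathbb R^T$ have Vapnik–Chervonenkis dimension $T$, so a sample of order $aT/(\alpha\theta^2)$ suffices [12]. The bounds of Luedtke and Ahmed [13], of Campi and Garatti [3], and of Zhang et al. [18] are also at least linear in the number of decision variables or of constraint rows. For independent coordinates, linear growth is necessary [6, 8].

Cumulative sums are far from independent, but we know of no result that exploits this for arbitrary reserve plans. The closest is that of Kuelbs and Zinn [11]. They prove uniform convergence of the empirical probability that a process stays below a curve, assuming that the process has a smooth random shift and that the curves obey compactness conditions. Horizon-free bounds are known for the expected cost of certain inventory policies [17], but they do not address joint probabilities.

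We show that, for i.i.d. liabilities, the worst-case answer is

$$
N_*(\theta):=\begin{cases}\dfrac{\sqrt{aT}}{\alpha\theta^2}&\text{if }\tau\le1,\\[3mm] \dfrac{L\,(a+\log L)}{\alpha\theta^3}&\text{if }\tau\ge1,\end{cases}
\qquad \tau:=\frac{\theta^2T}{a},\quad L:=\log(e\tau). \tag{1}
$$

For $\alpha\le1/2$ and fixed confidence, a constant multiple of $N_*$ scenarios suffices for every liability distribution (Theorem 3). No moments, density, or regularity of $z$ are needed. Thus the factor $aT$ of the general bound is replaced by its square root for short horizons, and the dependence on $T$ is $\log T\log\log T$ for long ones. For normal liabilities, small $\theta$, and $T$ at least a large multiple of $a$, this many scenarios are necessary (Theorem 8). When $\tau\ge1$, that lower bound holds for *every* set of equally weighted scenarios, so it also limits quasi-Monte Carlo constructions.

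The main step shows that consecutive periods can be merged into blocks with little change in risk. For Brownian motion and a flat barrier, the effect of monitoring fewer dates is classical [2]. To treat all random walks and all barriers, we use a coupling in which the change of one fair bit lifts an entire path above its own neighboring values. The resulting estimate resembles the noise sensitivity bounds of Peres (see [14]) and Kane [9] for halfspaces and their intersections.

The remaining steps adapt known techniques. These are chaining with brackets (see Han [7]), an encoding argument in the spirit of Kleitman and Winston [10], and the discrepancy arguments of Schmidt [15], Hinrichs [8], and Doerr [6].

Notation is fixed in §2, and the merging of periods is described in §3. Both theorems are proved in §4. Extensions and limitations are collected in §5.

## 2. Accuracy Framework.

Throughout, $\alpha\in(0,1/2]$, and $C$ and $c$ denote positive absolute constants that may change from line to line. A *reserve plan* is a vector $z\in(\mathbb R\cup\{+\infty\})^T$. Its shortfall event, risk, and sampled risk are

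$$B_z:=\{S_t>z_t\text{ for some }t\le T\},\qquad V(z):=\mathbb P[B_z],\qquad V_N(z):=\mathbb P_N[B_z],$$

where $\mathbb P_N$ gives mass $1/N$ to each scenario. The constraints in (CCP) and (P) read $V(z(x))\le\alpha$ and $V_N(z(x))\le\alpha$.

**ASSUMPTION 1.** *The liabilities $X_1,X_2,\dots$ are independent and identically distributed. The scenarios are independent copies of $(S_1,\dots,S_T)$.*

**DEFINITION 2.** *A list of scenarios is $\theta$-accurate if*

$$\{z:V(z)\le(1-\theta)\alpha\}\subseteq\{z:V_N(z)\le\alpha\}\subseteq\{z:V(z)\le(1+\theta)\alpha\}.$$

For a $\theta$-accurate list, every feasible point of (P) has risk at most $(1+\theta)\alpha$. The optimal value of (P) lies between those of (CCP) at the risk levels $(1+\theta)\alpha$ and $(1-\theta)\alpha$. Both statements hold for all $f$, $\mathcal X$, and $z(\cdot)$.

We write $\tau(\theta)$ when the argument matters, and define

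$$d(\theta):=T\ \text{ if }\tau\le1,\qquad d(\theta):=L(a+\log L)/\theta^2\ \text{ if }\tau\ge1 .$$

The two branches agree at $\tau=1$, as do those of (1). Note that $\theta^3N_*(\theta)$ is nondecreasing in $\theta$. We also use

$$\psi(b):=b\sqrt{2\log(e/b)},\qquad \psi(0):=0,$$

which is increasing and concave on $[0,1]$.

## 3. Aggregation of Periods.

Fix an integer $K\ge1$. Each period $t<2K$ with $t\le T$ forms a block by itself, and we call these blocks *epoch* $0$. For each $p\ge1$ with $2^pK\le T$, *epoch* $p$ consists of the $K$ blocks

$$\{2^pj,\dots,2^p(j+1)-1\},\qquad K\le j<2K .$$

If $Q$ is the number of such $p$, then there are at most $K(Q+2)$ blocks. The last epoch may extend past $T$. We therefore continue the walk and the scenarios to time $2T$ with further independent liabilities, and set $z_t=+\infty$ for $t>T$.

Since the liabilities need not have a mean, we center with medians. Let $m_i$ be a median of a sum of $2^i$ liabilities. If $t=\sum_ib_i2^i$ is the binary expansion of $t$, set $\mu(t):=\sum_ib_im_i$. Then

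$$\mu(t+2^i)=\mu(t)+m_i\quad\text{whenever }2^{i+1}\text{ divides }t. \tag{2}$$

For a block $I$, define

$$\underline W_I:=\min_{t\in I}(S_t-\mu(t)),\qquad \overline W_I:=\max_{t\in I}(S_t-\mu(t)),\qquad y_I:=\min_{t\in I}(z_t-\mu(t)).$$

The variables $\underline W_I$ and $\overline W_I$ do not depend on $z$, and

$$\underline B:=\bigcup_I\{\underline W_I>y_I\}\ \subseteq\ B_z\ \subseteq\ \overline B:=\bigcup_I\{\overline W_I>y_I\}. \tag{3}$$

For the first inclusion, consider a period at which $y_I$ is attained. The second is immediate. We write $\underline B_p$ and $\overline B_p$ for the corresponding unions over the blocks of epoch $p$, so that $\underline B_0=\overline B_0$.

## 4. Analysis.

### 4.1. Sufficient sample sizes.

Our main result is the following.

**THEOREM 3.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, that $\theta,\beta\in(0,1)$, and that*

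$$N\ge C\Big(N_*(\theta)+\frac{\log(1/\beta)}{\alpha\theta^2}\Big).$$

*Then, with probability at least $1-\beta$, the scenarios are $\theta$-accurate and*

$$|V_N(z)-V(z)|\le\theta\alpha\quad\text{for all }z\text{ with }V(z)\le2\alpha. \tag{4}$$

For $\alpha=1/2$, inequality (4) covers all $z$. Hence, for every random walk and every $T\ge3$, the Kolmogorov distance between the law of the path and its empirical law is, with probability at least $0.99$, at most

$$C\min\big\{T^{1/4}N^{-1/2},\ (\log T\log\log T/N)^{1/3}\big\}.$$

The proof requires four lemmas. The first is a form of the level-one inequality [14].

**LEMMA 4.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair bits. Let $A$ be an event determined by their sum and by variables independent of these bits. Then, for $b\in\{0,1\}$,*

$$\big|\mathbb P[A\mid\varepsilon_1=b]-\mathbb P[A]\big|\le\psi(\mathbb P[A])/\sqrt n .$$

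*Proof.* We may assume that $\mathbb P[A]>0$. Let $\zeta:=n^{-1/2}\sum_j(2\varepsilon_j-1)$. By symmetry, the left side equals $|\mathbb E[\zeta\mathbf 1_A]|/\sqrt n$. For real $s$, Jensen's inequality gives

$$\exp(s\,\mathbb E[\zeta\mid A])\le\mathbb E[e^{s\zeta}]/\mathbb P[A]\le e^{s^2/2}/\mathbb P[A].$$

Taking $s=\mathbb E[\zeta\mid A]$ yields $s^2\le2\log(1/\mathbb P[A])$. ∎

The next lemma contains the coupling.

**LEMMA 5.** *Let $1\le p\le Q$ and $n_0:=2^{p-1}K$. If the event $E$ is determined by $S_1,\dots,S_{n_0}$, then*

$$\mathbb P[E\cap\overline B_p\setminus\underline B_p]\le14K^{-1/2}\,\psi(\mathbb P[E\cap\overline B_p]).$$

*Proof.* For $0\le i\le p$, let $\overline A_i$ be the event that $E$ occurs and some block $I$ of epoch $p$ satisfies

$$\max\{S_t-\mu(t):t\in I,\ 2^i\text{ divides }t\}>y_I .$$

Define $\underline A_i$ in the same way with a minimum. Each block contains exactly one multiple of $2^p$, so

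$$E\cap\underline B_p=\underline A_0\subseteq\dots\subseteq\underline A_p=\overline A_p\subseteq\dots\subseteq\overline A_0=E\cap\overline B_p. \tag{5}$$

Fix $i<p$ and consider the random walk $R_j:=S_{n_0+2^ij}-S_{n_0}-jm_i$. Its steps have median zero. Splitting their quantile function at $1/2$ writes their law as an equal mixture of a law on $[0,\infty)$ and a law on $(-\infty,0]$. We may therefore represent the walk as

$$R_j=U(\nu_j)-D(j-\nu_j),\qquad \nu_j:=\varepsilon_1+\dots+\varepsilon_j .$$

Here $U$ and $D$ are nondecreasing random walks, the $\varepsilon_j$ are fair bits, and all of these are independent of each other and of $S_1,\dots,S_{n_0}$.

The events $\overline A_i,\overline A_{i+1},\underline A_i,\underline A_{i+1}$ involve only $S_1,\dots,S_{n_0}$ and the $R_j$ with $j\ge n:=2^{p-1-i}K$. They depend on the first $n$ bits only through $\nu_n$, so Lemma 4 applies to each of them.

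Let the superscripts $-$ and $+$ indicate that $\varepsilon_1$ has been set to $0$ and to $1$, with everything else unchanged. Then $\nu_j^+=\nu_j^-+1$ for $j\ge1$. If $j,j'\ge1$ and $|j-j'|\le1$, it follows that

$$\nu_{j'}^-\le\nu_j^+\quad\text{and}\quad j'-\nu^-_{j'}\ge j-\nu_j^+ .$$

Since $U$ and $D$ are nondecreasing, we obtain

$$R^-_{j'}\le R^+_j. \tag{6}$$

Group the multiples of $2^i$ in a block into pairs $\{t,t+2^i\}$, where $2^{i+1}$ divides $t$. By (2), the two values of $S-\mu$ on such a pair equal $R_j+\kappa$ and $R_{j+1}+\kappa$. The index $j$ is given by $t=n_0+2^ij$, and $\kappa=S_{n_0}+jm_i-\mu(t)$. By (6), both values for the path with $\varepsilon_1=0$ are at most both values for the path with $\varepsilon_1=1$. Consequently,

$$\mathbb P[\overline A_i\mid\varepsilon_1=0]\le\mathbb P[\overline A_{i+1}\mid\varepsilon_1=1],\qquad \mathbb P[\underline A_{i+1}\mid\varepsilon_1=0]\le\mathbb P[\underline A_i\mid\varepsilon_1=1].$$

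Lemma 4 now shows that each of $\mathbb P[\overline A_i\setminus\overline A_{i+1}]$ and $\mathbb P[\underline A_{i+1}\setminus\underline A_i]$ is at most $2\psi(\mathbb P[\overline A_0])/\sqrt{2^{p-1-i}K}$. Summing along (5) and using $4\sum_{s\ge0}2^{-s/2}<14$ completes the proof. ∎

Adding these errors naively would cost a factor equal to the number of epochs. We avoid this by charging each error to the first epoch in which a shortfall appears.

**LEMMA 6.** *For each $\theta\in(0,1]$, there is a partition into at most $C\,d(\theta)$ blocks for which (3) holds and $\mathbb P[\overline B\setminus\underline B]\le\theta\alpha$ for every $z$ with $V(z)\le2\alpha$.*

*Proof.* If $\tau<1$, use $T$ singleton blocks. Otherwise, take

$$K:=\lceil160^2(a+\log(2L))/\theta^2\rceil .$$

Then $T/K\le\tau$, so $Q\le2L$, and the number of blocks is at most $C\,d(\theta)$. If $Q=0$, then $\overline B=\underline B$, so assume that $Q\ge1$.

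Let $E_p$ be the event that no $\overline B_q$ with $q\le p-2$ occurs. It is determined by the walk up to time $2^{p-1}K$. On $\overline B\setminus\underline B$, the first $p$ for which $\overline B_p$ occurs is positive, and $E_p\cap\overline B_p\setminus\underline B_p$ occurs for this $p$.

Put $v:=\max\{\mathbb P[\overline B],\alpha\}$ and $b_p:=\mathbb P[E_p\cap\overline B_p]$. An outcome lies in at most two of the events $E_p\cap\overline B_p$, so $\sum_pb_p\le2v$. By Lemma 5 and the concavity and monotonicity of $\psi$,

$$\mathbb P[\overline B\setminus\underline B]\le\frac{14}{\sqrt K}\sum_{p=1}^Q\psi(b_p)\le\frac{28Q}{\sqrt K}\,\psi\Big(\frac vQ\Big)\le40v\sqrt{\frac{a+\log(2L)}K}\le\frac{\theta v}4 .$$

Since $\mathbb P[\underline B]\le2\alpha$, we have $v\le2\alpha+v/4$. Thus $v\le8\alpha/3$, and the claim follows. ∎

Rounding each threshold $y_I$ to a grid would introduce another logarithm. The next lemma uses only a constant number of bits per threshold.

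**LEMMA 7.** *Let $W_1,\dots,W_d$ be random variables, let $G$ be an event, and let $\gamma>0$. There is a list of at most $2^{5d}$ pairs of events $(G',G'')$, each with $\mathbb P[G''\setminus G']\le\gamma$, that has the following property. Whenever $B=\bigcup_j\{W_j>y_j\}$, with $y_j\in\mathbb R\cup\{+\infty\}$, satisfies $\mathbb P[B\setminus G]\le4\gamma$, some pair in the list satisfies*

$$G\subseteq G'\subseteq G\cup B\subseteq G''.$$

*Proof.* Start with $G'=G$ and $j=1$, and ask whether $\mathbb P[\{W_j>y_j\}\setminus G']\ge\gamma/d$.

- If so, add to $G'$ the intersection of all events $\{W_j>y\}$ with $\mathbb P[\{W_j>y\}\setminus G']\ge\gamma/d$, and ask again.
- If not, move to the next $j$, stopping after $j=d$.

The events being intersected are nested, so each positive answer increases $\mathbb P[G']$ by at least $\gamma/d$. The added set lies in $B$. Hence there are at most $4d$ positive answers, and there are exactly $d$ negative ones. The answers determine the final $G'$, which therefore has at most $2^{5d}$ possible values.

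Let $G''$ be the union of the final $G'$ with all events $\{W_j>y\}$ for which $\mathbb P[\{W_j>y\}\setminus G']<\gamma/d$. For each $j$ these events are nested, so $\mathbb P[G''\setminus G']\le\gamma$. Negative answers remain valid as $G'$ grows, so $B\subseteq G''$. ∎

*Proof (of Theorem 3).* Let $\theta_i:=2^{r-i}\theta$ for $0\le i\le r$, where $r$ is chosen so that $\theta_0\in(1/2,1]$. Put $\theta_{r+1}:=\theta$.

*Step 1: a chain of approximations.* Given $z$ with $V(z)\le2\alpha$, we construct events

$$\emptyset=G_{-1}\subseteq G_0\subseteq\dots\subseteq G_r\subseteq B_z\subseteq G_{r+1}$$

with $\mathbb P[B_z\setminus G_i]\le2\theta_i\alpha$ for $0\le i\le r$.

Suppose that $G_{i-1}$ has been constructed. Then $\mathbb P[B_z\setminus G_{i-1}]\le4\theta_i\alpha$, including when $i=0$. Take the blocks of Lemma 6 at accuracy $\theta_i$. Apply Lemma 7 to the variables $\underline W_I$, with $G=G_{i-1}$ and $\gamma=\theta_i\alpha$, and set $G_i:=G'$. Then

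$$\mathbb P[B_z\setminus G_i]\le\mathbb P[B_z\setminus\underline B]+\mathbb P[\underline B\setminus G_i]\le2\theta_i\alpha .$$

At accuracy $\theta_r=\theta$ we have $\mathbb P[\overline B\setminus G_r]\le3\theta\alpha$. Apply Lemma 7 once more, to the variables $\overline W_I$ with $G=G_r$ and $\gamma=\theta\alpha$, and set $G_{r+1}:=G''$.

For $0\le i\le r+1$, the event $F_i:=G_i\setminus G_{i-1}$ has probability at most $4\theta_i\alpha$. As $z$ varies, $F_i$ ranges over a nonrandom family of at most $e^{H_i}$ events, where $H_i:=C\sum_{j\le\min\{i,r\}}d(\theta_j)$. We take $C$ large enough that $H_i\ge i+2$. Moreover,

$$|V_N(z)-V(z)|\le4\theta\alpha+\sum_{i=0}^{r+1}\big|\mathbb P_N[F_i]-\mathbb P[F_i]\big|. \tag{7}$$

*Step 2: summing over scales.* We claim that

$$\sum_{j=0}^r\sqrt{\theta_jd(\theta_j)}\le C\sqrt{\alpha\theta^2N_*(\theta)}. \tag{8}$$

Doubling $\theta$ multiplies $\tau$ by four. If $\tau\ge1$, then $\alpha\theta^2N_*=\theta d(\theta)$ and

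$$\theta_{r-s}\,d(\theta_{r-s})\le2^{-s}(1+2s)^2\,\theta d(\theta),$$

which gives (8). If $\tau<1$, then $\alpha\theta^2N_*=\sqrt{aT}$. With $\tau_j:=\tau(\theta_j)$, the ratio $\theta_jd(\theta_j)/\sqrt{aT}$ equals $\sqrt{\tau_j}$ when $\tau_j<1$, and is at most $\log^2(e\tau_j)/\sqrt{\tau_j}$ otherwise. Since the $\tau_j$ form a geometric sequence, (8) follows again.

Set $x_i:=2H_i+\log(1/\beta)$ and $\Sigma:=\sum_{i=0}^{r+1}\sqrt{\theta_ix_i}$. Using (8) and $\sum_{i\ge j}\sqrt{\theta_i}\le C\sqrt{\theta_j}$, we obtain

$$\Sigma^2\le C\big(\alpha\theta^2N_*+\log(1/\beta)\big),\qquad \sum_ix_i\le\Sigma^2/\theta .$$

*Step 3: the deviation bound.* For a fixed event $F$, Bernstein's inequality [1] gives

$$\big|\mathbb P_N[F]-\mathbb P[F]\big|\le\sqrt{2\mathbb P[F]x/N}+x/N$$

except with probability $2e^{-x}$. Apply it with $x=x_i$ to every possible $F_i$. The total failure probability is at most $2\beta\sum_ie^{-i-2}\le\beta/2$. Outside this failure event, (7) is at most

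$$4\theta\alpha+C\Sigma\sqrt{\alpha/N}+\Sigma^2/(\theta N).$$

This is at most $C\theta\alpha$ when $N\ge N_*+\log(1/\beta)/(\alpha\theta^2)$. Replacing $\theta$ by $\theta/C$ multiplies this requirement by at most $C^3$. Hence, under the hypothesis of the theorem, (4) holds with probability at least $1-\beta/2$.

*Step 4: accuracy.* The first inclusion in Definition 2 follows from (4). Suppose for the moment that the liabilities have a density. If $V(z)>2\alpha$, we can raise all entries of $z$ by a common amount until the risk equals $2\alpha$. Then (4) gives $V_N(z)\ge(2-\theta)\alpha>\alpha$. If $(1+\theta)\alpha<V(z)\le2\alpha$, then (4) gives $V_N(z)>\alpha$ directly. So the second inclusion holds.

For general liabilities, subtract from each one $\sigma$ times an independent uniform variable on $[0,1]$. This does not increase $V_N(z)$, and the perturbed risk tends to $V(z)$ as $\sigma\downarrow0$. A plan that violates the second inclusion therefore violates its perturbed version for all small $\sigma$. By Fatou's lemma, such a plan exists with probability at most $\beta/2$. ∎

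### 4.2. Necessary sample sizes.

We now show that every factor in (1) is needed, already for the normal liabilities used in [4].

**THEOREM 8.** *There are absolute constants $c,\bar\theta>0$ with the following property. Let the liabilities be i.i.d. normal with positive variance, let $0<\theta\le\bar\theta$, and let $N\le cN_*(\theta)$.*

*(i) If $\tau\ge1$, then no list of $N$ vectors in $\mathbb R^T$ is $\theta$-accurate.*

*(ii) If $\tau<1$ and $T\ge a/\bar\theta^2$, then $N$ independent scenarios are $\theta$-accurate with probability at most $1/4$.*

By shifting and scaling the plans, we may assume that the liabilities are standard normal. We first find many periods, each of which is likely enough to be the only period with a shortfall.

**LEMMA 9.** *Let $\vartheta>0$ be smaller than a suitable absolute constant, and suppose that $\tau(\vartheta)\ge1$. There are periods $1<t_1<\dots<t_k\le T$ with $k\ge c\,d(\vartheta)$, and numbers $u,h>0$ with $uh\le C\vartheta$, such that the variables $Y_j:=S_{t_j}/\sqrt{t_j}$ satisfy the following.*

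*(a) $\mathbb P[\max_jY_j>u]\le\alpha/4$.*

*(b) For every $v\in[u,u+1/u]$, each of the disjoint events*

$$\Gamma_j:=\{S_1\le0,\ \ v<Y_j\le v+h,\ \ Y_i\le v\text{ for all }i\ne j\}$$

*has probability at least $c\alpha\vartheta/k$.*

*Proof.* Let $L:=\log(e\tau(\vartheta))$ and $\lambda:=a+\log L$. Set $K:=\lfloor\lambda/(e\vartheta^2)\rfloor$ and $h:=K^{-1/2}$, and define $u>2$ by

$$ue^{-u^2/2}=\alpha/(8L).$$

Then $c\lambda\le u^2\le C\lambda$, so $c\vartheta\le uh\le C\vartheta\le1$. In particular, $K>4$. Since $\lambda\le aL$, we also have $K\le TLe^{-L}\le Te^{-L/2}$.

Put $t_1:=K$ and $t_{j+1}:=\lceil(1+1/K)t_j\rceil$, and let $t_k$ be the last term not exceeding $Ke^{L/2}$. Consecutive ratios lie in $[1+1/K,1+2/K]$. Hence $k\ge KL/4\ge c\,d(\vartheta)$.

Write $S_t=Z(t)$ for a standard Brownian motion $Z$. Then $Y_j=Y(\log t_j)$, where $Y(s):=e^{-s/2}Z(e^s)$ is a stationary, reversible Ornstein–Uhlenbeck process. The times $\log t_j$ lie in an interval of length $L/2$.

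Cover such an interval by at most $Lu^2$ intervals of length $u^{-2}$. By stationarity and the reflection principle, $Y$ reaches $u$ in any one of them with probability at most

$$2\,\mathbb P\big[Z(1)\ge ue^{-1/(2u^2)}\big]\le2e^{-u^2/2}/u .$$

Thus $Y$ reaches $u$ within time $L/2$ with probability at most $2Lue^{-u^2/2}=\alpha/4$, which proves (a).

The stationary process starts above zero with probability $1/2$, and crossing probabilities increase with the starting point. So, when started at zero, $Y$ avoids $u$ for time $L/2$ with probability at least $1/2$. The scale density of $Y$ is $e^{y^2/2}$. When started at $v-h$, it therefore reaches zero before $v$ with probability

$$\frac{\int_{v-h}^ve^{y^2/2}\,dy}{\int_0^ve^{y^2/2}\,dy}\ge\frac{he^{v^2/2-vh}}{(2/v)e^{v^2/2}}\ge c\,uh .$$

Combining these facts, from any point at most $v-h$ the process avoids $v$ for time $L/2$ with probability at least $c\,uh$.

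Now condition on $Y_j=x\in(v,v+h]$. If $j<k$, then $Y_{j+1}$ is normal with mean at most $v+h$ and variance at least $h^2/2$. It is therefore at most $v-h$ with probability at least $c$. Hence all later $Y_i$ are at most $v$ with probability at least $c\,uh$. By reversibility, the same holds for the earlier $Y_i$, and the two sides are conditionally independent.

Under the same conditioning, $S_1$ has mean $x/\sqrt{t_j}\le2$ and variance at least $3/4$, so $S_1\le0$ with probability at least $c$. The conditional covariances between $S_1$ and the $Y_i$ are nonnegative. Slepian's inequality [16] states that, for two jointly Gaussian groups with nonnegative cross-covariances, the probability that all coordinates lie below given levels is at least the product of the probabilities for the two groups.

Finally, $\mathbb P[v<Y_j\le v+h]\ge c\,he^{-u^2/2}$, since $v+h\le u+2/u$. We conclude that

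$$\mathbb P[\Gamma_j]\ge c\,he^{-u^2/2}(uh)^2\ge c\,\alpha uh^3/L\ge c\,\alpha\vartheta/k,$$

where the last step uses $k\ge L/(4h^2)$. ∎

*Proof (of Theorem 8).* Fix $v$ as in Lemma 9. For $J\subseteq\{1,\dots,k\}$ and $w\in[0,\infty]$, define the plan $z^{J,w}$ by

$$z_1=w,\qquad z_{t_j}=v\sqrt{t_j}\ \ (j\in J),\qquad z_{t_j}=(v+h)\sqrt{t_j}\ \ (j\notin J),$$

with all other entries infinite. Its shortfall event contains $\Gamma_j$ if $j\in J$, and is disjoint from $\Gamma_j$ otherwise. Its risk is continuous in $w$, is at least $1/2$ at $w=0$, and is at most $\alpha/4$ at $w=\infty$. Taking $\bar\theta\le1/4$, we can choose $w(J)$ so that

$$V(z^{J,w(J)})=(1-2\theta)\alpha. \tag{9}$$

The violations of accuracy found below are strict, so the infinite entries could be replaced by large finite ones.

*(i)* Apply Lemma 9 with $\vartheta=A\theta$. The absolute constant $A\ge1$ is chosen so that $\mathbb P[\Gamma_j]\ge12\theta\alpha/k$ for all $j$.

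Suppose that a list of $N$ vectors is $\theta$-accurate. By Lemma 9(a), at most $\alpha N$ of them have $\max_jY_j>u$. There are at least $1/(uh)$ disjoint intervals $(v,v+h]$ with $v\in[u,u+1/u]$. We fix one that contains $\max_jY_j$ for at most $\alpha Nuh$ scenarios.

Assume for contradiction that $\alpha Nuh\le k/10$. Let $\mathcal V(J)$ be the set of scenarios that violate $z^{J,\infty}$. Only the scenarios just counted can belong to $\mathcal V(J)$ for some $J$ and not for others. Hence $\mathcal V$ takes at most $2^{k/10}$ values, and it is constant on a family of at least $2^{0.9k}$ sets $J$.

Since $\mathcal V(J\cup J')=\mathcal V(J)\cup\mathcal V(J')$, the full family on which $\mathcal V$ takes this value contains its own union $J^*$. Since $\sum_{i\le k/4}\binom ki\le2^{0.82k}$, it also contains a set $J$ with $|J^*\setminus J|>k/4$.

The plans $z^{J,w(J)}$ and $z^{J^*,w(J)}$ are violated by exactly the same scenarios. The first has risk $(1-2\theta)\alpha$. The second has risk greater than $(1-2\theta)\alpha+3\theta\alpha=(1+\theta)\alpha$. Accuracy requires (P) to accept the first and reject the second, a contradiction. Therefore,

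$$N>\frac{k}{10\alpha uh}\ge\frac{c\,d(\vartheta)}{\alpha\vartheta}=cN_*(\vartheta)\ge cA^{-3}N_*(\theta).$$

The constant obtained here does not depend on $\bar\theta$, once $\bar\theta$ is small enough.

*(ii)* Let $\vartheta:=\sqrt{a/T}\in(\theta,\bar\theta]$, so that $\tau(\vartheta)=1$. Apply Lemma 9 with $v=u$, noting that $cT\le k\le T$. A $\theta$-accurate list is also $\vartheta$-accurate. By part (i), we may thus assume that $N\ge cT/(\alpha\vartheta)$, and hence that $N\mathbb P[\Gamma_j]\ge c$ for all $j$.

Put $\xi_j:=\mathbb P_N[\Gamma_j]-\mathbb P[\Gamma_j]$ and $\Xi:=\sum_j\max\{\xi_j,0\}$. A centered binomial variable with variance $s^2$ has fourth moment at most $s^2+3s^4$. By Hölder's inequality, its mean absolute value is at least $s^2/\sqrt{1+3s^2}$. Therefore,

$$\Delta:=\mathbb E[\Xi]\ge c\sum_j\sqrt{\mathbb P[\Gamma_j]/N}\ge c\,\big(\alpha\sqrt{aT}/N\big)^{1/2}. \tag{10}$$

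The Efron–Stein inequality [1] bounds the variance of $\Xi$ by half the sum, over the scenarios, of the mean square change caused by resampling that scenario. Each change is at most $1/N$. It is nonzero only if the old or the new scenario lies in $\bigcup_j\Gamma_j$, an event of probability at most $\alpha/4$. Hence $\operatorname{Var}\Xi\le\alpha/N$.

Let $J:=\{j:\xi_j>0\}$ and $z:=z^{J,w(J)}$. Let $\Gamma_0$ be the complement of $\bigcup_j\Gamma_j$, and condition on which of $\Gamma_0,\dots,\Gamma_k$ contains each scenario. This fixes $z$. The scenarios in $\Gamma_0$ then violate $z$ independently, each with probability

$$q:=\mathbb P[B_z\mid\Gamma_0]\le8\alpha/7\le4/7 .$$

Thus $V_N(z)-V(z)$ has conditional mean $\Xi-q\sum_j\xi_j\ge3\Xi/7$, and conditional variance at most $2\alpha/N$. Two applications of Chebyshev's inequality, together with (10), show that

$$V_N(z)-V(z)\ge\Delta/7$$

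except with probability $C\alpha/(N\Delta^2)\le C/\sqrt{aT}\le C\bar\theta$. This is at most $1/4$ when $\bar\theta$ is small.

If $N\le cN_*(\theta)$ with $c$ small enough, then (10) gives $\Delta/7>2\theta\alpha$. By (9), we then have $V_N(z)>\alpha$ although $V(z)<(1-\theta)\alpha$, so the scenarios are not $\theta$-accurate. ∎

## 5. Summary and Extensions.

For i.i.d. liabilities, the worst-case number of random scenarios needed to approximate the cash flow constraint is given by (1), up to absolute constants, throughout the range of Theorem 8. Refining the time grid is therefore inexpensive in terms of scenarios, and each scenario is one binary variable in the mixed-integer form of (P). Theorem 3 also applies to the robust problem that supplies the starting point in [4], since a plan that satisfies all scenarios is feasible for (P).

The upper bound extends to $m$ accounts that each have i.i.d. liabilities and may depend on one another in any way. Let $\ell:=\log(eT)$. Applying Lemma 6 to each account at accuracy $\theta/m$ encloses the joint shortfall event using at most $Cm^3\ell(a+\log\ell)/\theta^2$ blocks. The rest of the proof is unchanged, so Theorem 3 holds with $N_*$ replaced by

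$$m^3\ell(a+\log\ell)/(\alpha\theta^3).$$

The accounts $S$ and $-S$ give the two-sided limits of battery and inventory problems. Independent liabilities whose distributions repeat with period $m$ are covered as well. Each residue class of periods is treated as an account, which is legitimate because Lemma 5 never uses the law of the first step. We do not know the sharp dependence on $m$.

Theorem 8(i) also limits scenario reduction with unequal weights. Its proof uses equal weights only to bound by $\alpha N$ the number of scenarios with $\max_jY_j>u$. Using the trivial bound $N$ instead shows that arbitrarily weighted scenarios must number at least $c\alpha N_*$. This still grows like $\log T\log\log T$.

Our constants are large, so the results give orders of growth and not a practical sample size for $T=20$. The lower bounds concern the feasible region of (P), and the minimizer of a particular objective may require fewer scenarios.
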